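\documentclass[11pt]{amsart}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title[Shearer's local lemma without slack for bounded constraints]{Parallel and sequential algorithms for Shearer's local lemma without slack, for constraints of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shearer's criterion is the strongest form of the Lov\'{a}sz Local Lemma that uses only probabilities and dependencies. Its known algorithmic versions are efficient when the criterion holds with a multiplicative slack $1+\epsilon$. The algorithm of Moser \& Tardos then makes $O(n/\epsilon)$ resamplings, and the parallel algorithm of Haeupler \& Harris takes time roughly $\epsilon^{-1} \log^2 n$. Without slack, the Moser--Tardos algorithm can take exponential time, even on CNF formulas of bounded width.

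We remove the slack for constraints of bounded size. Suppose that each bad event forbids one assignment to at most $k$ of $n$ independent variables, and has probability at least $p$. Assuming only Shearer's criterion, we find an assignment avoiding all bad events by an RNC algorithm when $k$ and $p$ are constants, and in randomized time $n^{O(1)} (k/p)^{O(k^2)}$ in general. In particular, for every fixed $k$, a $k$-SAT instance that satisfies Shearer's criterion under the uniform distribution can be solved in RNC.

The proof shows that the criterion contains a hidden slack wherever two dependent events can occur together. The remaining parts of the instance can either be satisfied directly or are tree-like. On the tree-like parts we skip over exponentially many resamplings at once.
\end{abstract}

\maketitle

\section{Introduction}

The Lov\'{a}sz Local Lemma (LLL) \cite{EL} gives a condition under which all members of a family $\cB$ of ``bad'' events in a probability space $\Omega$ can be avoided simultaneously. In its most familiar form, it asks that each event depend on at most $\Delta$ events, itself included, and have probability at most $1/(e\Delta)$.

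We work in the usual variable setting. The space $\Omega$ is generated by independent variables $X_1, \dots, X_n$ with finite domains. Each of the $m$ bad events $B$ is determined by a set $S_B \subseteq [n]$ of variables, and we write $A \sim B$ if $S_A \cap S_B \neq \emptyset$. We put $N(B) = \{A : A \sim B\}$, so $B \in N(B)$. A set of events is \emph{independent} if no two distinct members are related by $\sim$.

Shearer \cite{shearer} determined the best possible version of the LLL. For $S \subseteq \cB$ let
$$
Q(S) = \sum_{\substack{I \subseteq S \\ \text{$I$ independent}}} (-1)^{|I|} \prod_{B \in I} P(B).
$$
The \emph{Shearer criterion} requires that $Q(S) > 0$ for every $S \subseteq \cB$. It implies that $\cB$ can be avoided. When it fails, there is an abstract system of events with the same probabilities and dependency graph that cannot be avoided. It therefore contains the symmetric, asymmetric and cluster-expansion forms of the LLL.

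Moser \& Tardos \cite{MT} made the LLL constructive by the following procedure, called the \emph{Resampling Algorithm}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample $X$ from $\Omega$.
\While{there is an event of $\cB$ that holds on $X$}
\State Pick such an event $B$ by any rule, and redraw the variables of $S_B$ from $\Omega$.
\EndWhile
\end{algorithmic}
\caption{The Resampling Algorithm}
\label{alg:mt}
\end{algorithm}

\subsection{The role of slack}

The Shearer criterion holds with \emph{$\epsilon$-slack} if it remains true when all probabilities are multiplied by $1+\epsilon$. Kolipaka \& Szegedy \cite{KS} proved that the Resampling Algorithm terminates under the Shearer criterion, and that it is efficient given slack. Haeupler \& Harris \cite{HH} showed that $O(n/\epsilon)$ resamplings suffice with high probability. They also gave a parallel algorithm running in time roughly $\epsilon^{-1} \log^2 n$, and argued heuristically that algorithms based on resampling cannot do much better. The factor $\epsilon^{-1}$ is also present in the later parallel algorithm of Harris \cite{harris} for more general probability spaces.

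Since the criterion consists of strict inequalities, some slack is always available; Harvey \& Vondr\'{a}k \cite{HV} quantify it. It can be exponentially small, however, and then the Resampling Algorithm can be exponentially slow. For example, let each $X_i$ equal $1$ with probability $1/3$ and $0$ otherwise, and take the bad events
$$
X_1 = 0, \qquad\qquad X_{i-1} = 1 \wedge X_i = 0 \quad (2 \leq i \leq n).
$$
This instance is \emph{extremal}, meaning that distinct dependent events are disjoint. By inclusion-exclusion, $Q(S)$ is the probability of avoiding $S$. The all-ones assignment avoids every event, so the criterion holds. Guo, Jerrum \& Liu \cite{GJL} showed that on an extremal instance the expected number of resamplings is the probability that exactly one event holds, divided by the probability that none does. Here that ratio is at least $2^n$. They give a similar example with unbiased bits.

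This particular instance is easy to solve by inspection. But such chains can branch, and they can run between other parts of an instance that are themselves close to the Shearer bound. The right way to settle a chain then depends on everything around it. He, Li \& Sun \cite{HLS} showed that intersections between dependent events let the Resampling Algorithm go somewhat beyond the Shearer bound, but this does not help on the extremal parts. To our knowledge, no polynomial-time algorithm was known under the Shearer criterion itself, even for constraints of constant size.

\subsection{Overview of our results}

An event $B$ is \emph{atomic} if it has the form $\bigwedge_{i \in S_B} (X_i = B(i))$ for some values $B(i)$.

\begin{definition}
A \emph{$(k,p)$-instance} is a family of distinct atomic events, each of which involves at most $k$ variables and has probability at least $p$.
\end{definition}

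Note that $p$ is a \emph{lower} bound on the probabilities. It measures the size of a constraint and is unrelated to the slack. The example above is a $(2,2/9)$-instance.

\begin{theorem}
\label{thm:par}
There is a randomized EREW PRAM algorithm which, given a $(k,p)$-instance satisfying the Shearer criterion, finds an assignment avoiding $\cB$ whp.\footnote{Here whp means with probability $1 - O(1/n)$. The output can be checked, so repetition reduces the error further.} It uses $\poly(k/p, \log n)$ time and $n^{\poly(k/p)}$ processors. For constant $k$ and $p$ it is an RNC algorithm.
\end{theorem}

\begin{theorem}
\label{thm:seq}
There is a randomized sequential algorithm which, given a $(k,p)$-instance satisfying the Shearer criterion, finds an assignment avoiding $\cB$ whp in time $n^{O(1)} (k/p)^{O(k^2)}$.
\end{theorem}

An arbitrary event can be split into atomic events on the same variables, and this preserves the criterion (Proposition~\ref{prop:facts} below). This gives the following.

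\begin{corollary}
Fix $k$. Suppose that every variable is uniform on at most $r$ values, that every bad event is an explicitly given predicate on at most $k$ variables, and that the Shearer criterion holds. Then an assignment avoiding $\cB$ can be found in randomized time $\poly(n,r)$. If $r$ is also fixed, as in $k$-SAT, it can be found in RNC.
\end{corollary}

The table compares these bounds with earlier ones, which are stated in simplified form.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Model & Bad events & Slack & Reference & Cost \\
\hline \hline
\multicolumn{5}{|c|}{Previous results} \\
\hline
Sequential & general & $\epsilon$ & \cite{KS,HH} & $n/\epsilon$ resamplings \\
EREW PRAM & general & $\epsilon$ & \cite{HH} & time $\epsilon^{-1} \log^2 m$ \\
\hline \hline
\multicolumn{5}{|c|}{This paper} \\
\hline
Sequential & $(k,p)$-instance, $k$ fixed & none & Theorem~\ref{thm:seq} & time $\poly(n/p)$ \\
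EREW PRAM & $(k,p)$-instance, $k,p$ fixed & none & Theorem~\ref{thm:par} & time $\poly(\log n)$ \\
\hline
\end{tabular}
\end{center}

\medskip

We call an event \emph{rigid} if it is disjoint from every other event that shares a variable with it. In Section~\ref{sec:slack} we show that the non-rigid events and their neighbors have a hidden slack of $p^2/2$. We deduce that whp each resampling leads to only $\poly(k/p) \log n$ resamplings of these events. Any exponential behavior is thus confined to the rigid events.

In Section~\ref{sec:structure} we prove a dichotomy for a connected set of rigid events. If it contains a long induced cycle, then it can be satisfied directly, together with every event that touches it. Otherwise it has small separators, and probabilities on it can be computed exactly.

Section~\ref{sec:schedule} sets up a schedule for the Resampling Algorithm which has few rounds, although a round may contain exponentially many resamplings of rigid events. Section~\ref{sec:par} samples the result of a round in parallel. The main observation is that, when rigid events are examined in a suitable order, what is known about the current assignment ranges over only polynomially many states. Section~\ref{sec:seq} samples the result of a round sequentially, with a better dependence on $p$.

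\subsection{The Shearer criterion and witness DAGs}

We will change both the dependency graph and the probabilities, so we need the criterion in abstract form. Let $H$ be a reflexive symmetric relation on a finite set $V$, with neighborhoods $N_H(v) \ni v$, and let $q : V \to [0,\infty)$. Define $Q_H(S,q)$ like $Q(S)$, with $H$ and $q$ in place of $\sim$ and $P$. We call $(H,q)$ \emph{admissible} if $Q_H(S,q) > 0$ for all $S \subseteq V$.

Following \cite{HH}, a \emph{witness DAG} (WD) for $H$ is a finite directed acyclic graph with nodes labeled by $V$, in which two distinct nodes are joined by an edge exactly when their labels are related. We identify isomorphic WDs. They are the same objects as the heaps of \cite{CF,viennot} and the stable-set sequences of \cite{KS}. The \emph{weight} $w_q(G)$ is the product of $q$ over the labels of the nodes of $G$. The \emph{descendants} of a node are the nodes reachable from it, itself included.

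A \emph{prefix} of $G$ is an induced subgraph closed under taking in-neighbors. It is determined by how many nodes of each label it contains. The WDs having a given prefix $G'$ are obtained, each exactly once, by placing an arbitrary WD after $G'$.

\begin{proposition}[\cite{shearer,SS,KS}]
\label{prop:facts}
\mbox{}
\begin{enumerate}
\item[(S1)] The pair $(H,q)$ is admissible if and only if the total weight of all WDs is finite. In that case the WDs with labels in $S$ have total weight $1/Q_H(S,q)$.
\item[(S2)] If $(H,q)$ is admissible and $U \subseteq V$, then $Q_H(S \setminus U, q)/Q_H(S,q)$ is at least $1$ and is nondecreasing in $S$.
\item[(S3)] Admissibility is preserved by decreasing weights, and by taking the coordinatewise geometric mean of two admissible weight vectors. It is also preserved by replacing a vertex with a clique of copies of it, whose weights sum to at most its weight.
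\end{enumerate}
\end{proposition}

The first two claims of (S3) are immediate from (S1). For the third, each new value of $Q$ is an old value of $Q$ at smaller weights.

From now on $\cB$ is a $(k,p)$-instance satisfying the Shearer criterion, with $k, n \geq 2$. We set
$$
d = \lceil k/p \rceil.
$$
The events involving one variable form a clique, so their probabilities sum to less than $1$. Hence each variable is in fewer than $1/p$ events, $|N(B)| \leq d$, and $m \leq nd$.

We merge the values of a variable that appear in no event, so domains have size at most $d+1$. We assume that each value has a positive rational probability with $\poly(n)$ bits. All arithmetic is exact. Fair coins simulate our random choices up to an exponentially small error, which we ignore.

\section{Rigid events and hidden slack}
\label{sec:slack}

\begin{definition}
Events $A$ and $B$ \emph{clash} if $A(i) \neq B(i)$ for some $i \in S_A \cap S_B$. We write $A \bowtie B$ if $A = B$ or if they clash. An event is \emph{rigid} if it clashes with every other event in its neighborhood under $\sim$, and \emph{loose} otherwise. An event is \emph{exposed} if it shares a variable with a loose event. In particular, loose events are exposed.
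\end{definition}

The relation $\bowtie$ is the lopsidependency relation of \cite{MT}. We assume the criterion for $\sim$, whereas the Resampling Algorithm is governed by the sparser relation $\bowtie$. The difference between the two is our source of slack. The idea that intersecting events give a gain over the Shearer bound for this algorithm is due to He, Li \& Sun \cite{HLS}. We need the gain in a different form, and we derive it directly.

\subsection{Trading edges for slack}

\begin{lemma}
\label{lem:edge}
Let $(H,q)$ be admissible and let $A \neq B$ be related in $H$. Form $H'$ by deleting the edge $AB$, and form $q'$ by replacing $q(A)$ with $q(A)/(1-q(B))$. Then $(H',q')$ is admissible.
\end{lemma}
\begin{proof}
In this proof write $Q(S)$ for $Q_H(S,q)$. If $A \notin S$ then $Q_{H'}(S,q') = Q(S) > 0$. If $A \in S$ then
$$
Q_{H'}(S,q') = Q(S - A) - q'(A)\, Q(S \setminus N_{H'}(A)).
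$$
By (S2), the ratio $Q(S \setminus N_{H'}(A))/Q(S-A)$ is largest when $S = V$, so it suffices to treat that case. Put $U = V \setminus N_H(A)$, so that $V \setminus N_{H'}(A) = U + B$. By (S2) again,
$$
Q(U+B) = Q(U) - q(B)\, Q(U \setminus N_H(B)) \leq (1-q(B))\, Q(U).
$$
Therefore $Q_{H'}(V,q') \geq Q(V-A) - q(A) Q(U) = Q(V) > 0$.
\end{proof}

For $\rho \geq 0$, let $q_\rho(B) = (1+\rho) P(B)$ if $B$ is exposed, and $q_\rho(B) = P(B)$ otherwise.

\begin{proposition}
\label{prop:slack}
For $\delta = p^2/2$, the pair $(\bowtie, q_\delta)$ is admissible.
\end{proposition}
\begin{proof}
Start from $(\sim, P)$ and delete the edges between non-clashing events one at a time. When deleting $AB$, apply Lemma~\ref{lem:edge} in both directions and take the geometric mean of the two weight vectors. All weights are at least $p$ throughout, so the weights of $A$ and $B$ are each multiplied by at least $(1-p)^{-1/2} \geq 1 + p/2$. At the end the relation is $\bowtie$, and every loose event $A$ has weight at least $P(A) + \delta$.

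Using (S3), replace each loose $A$ with two copies: $A$ itself with weight $P(A)$, and a new vertex $A'$ with weight $\delta$. Every exposed event $B$ satisfies $B \bowtie A$ for some loose $A$. Indeed, we can take $A = B$ if $B$ is loose, and any loose neighbor if $B$ is rigid. Delete the edge $BA'$ by Lemma~\ref{lem:edge}, multiplying the weight of $B$ by $1/(1-\delta) \geq 1+\delta$. Once this is done for every exposed $B$, discard the new vertices.
\end{proof}

\subsection{Prefixes of the witness DAG}

From here on, all WDs are for the relation $\bowtie$, and $w(G)$ denotes the weight under $P$. An \emph{execution} is a run of Algorithm~\ref{alg:mt} which may stop at any time, and whose choices may depend on the past and on extra randomness. Its \emph{full witness DAG} $\hat G$ has one node for each resampling. There is an edge from an earlier node to a later one whenever their labels are related by $\bowtie$.

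The next lemma is proved by Harris, Iliopoulos \& Kolmogorov \cite{HIK} for WDs with one sink. Their argument also handles several sinks, and we include it for completeness.

\begin{lemma}
\label{lem:prefix}
For every execution and every WD $G$, the probability that $G$ is a prefix of $\hat G$ is at most $w(G)$.
\end{lemma}
\begin{proof}
Let $M_B$ be the matrix, indexed by assignments, whose row $x$ is the law of the result of resampling $B$ at $x$ if $B$ holds on $x$, and is zero otherwise. If $\pi$ is the row vector of $\Omega$, then $\pi M_B = P(B) \pi$.

Suppose that $A$ and $B$ do not clash. Row $x$ of $M_A M_B$ is zero unless both hold on $x$. In that case it is the law of the result of redrawing $S_A \cup S_B$, multiplied by the probability of their common pattern on $S_A \cap S_B$. This description is symmetric, so $M_A M_B = M_B M_A$. Hence the product $M_G$ of these matrices along a topological order of $G$ does not depend on the order.

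We claim that if an execution starts at $x$ and makes at most $t$ steps, then $G$ is a prefix of $\hat G$ with probability at most $(M_G \mathbf 1)(x)$. We may fix the extra randomness, and we induct on $t$. The claim is clear if no step is made. Otherwise let $u$ be the first node of $\hat G$ and let $B$ be its label.

If $G$ has a label related to $B$, then any prefix equal to $G$ contains $u$ as a source. So $G$ must have a source labeled $B$, and $G - u$ must be a prefix of $\hat G - u$. By induction the probability is at most $(M_B M_{G-u} \mathbf 1)(x) = (M_G \mathbf 1)(x)$. If $G$ has no such label, then $G$ must be a prefix of $\hat G - u$. The probability is then at most $(M_B M_G \mathbf 1)(x) = (M_G M_B \mathbf 1)(x) \leq (M_G \mathbf 1)(x)$.

Finally let $t \to \infty$ and average over $x$, using $\pi M_G \mathbf 1 = w(G)$.
\end{proof}

\begin{corollary}
\label{cor:halt}
From any initial assignment, every execution terminates with probability one.
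\end{corollary}
\begin{proof}
Distinct nodes of $\hat G$ generate distinct prefixes. So, starting from $\Omega$, the expected number of resamplings is at most $\sum_G w(G)$. This is finite by Proposition~\ref{prop:slack} and (S1). Every assignment has positive probability under $\Omega$.
\end{proof}

\subsection{Counting descendants}

Witness DAGs are usually used to bound the history of a resampling. We need to bound its consequences. To do so we compare $\hat G$ with a random WD whose law is known exactly.

\begin{proposition}
\label{prop:desc}
For every execution and every $L$, the probability that some node of $\hat G$ has more than $L$ descendants with exposed labels is at most $m\, 2^{d+1} e^{-p^2 L/5}$.
\end{proposition}
\begin{proof}
Every node descends from a source, and there is at most one source with a given label. Fix $B \in \cB$. Let $f(G)$ be the number of exposed descendants of the source of $G$ labeled $B$, or zero if there is no such source. Put $\rho = \delta/2 = p^2/4$. We show that
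\begin{equation}
\label{eq:mgf}
\bE\bigl[ (1+\rho)^{f(\hat G)} \bigr] \leq 1 + 2^d.
\end{equation}
Since $1 + \rho \geq e^{p^2/5}$, the result then follows from Markov's inequality and a union bound over $B$. In this proof $Q$ and $N$ refer to the relation $\bowtie$.

Let $G^*$ be a random WD which equals $G$ with probability $Q(\cB, P)\, w(G)$. By (S1) this is a probability distribution, and a given WD $G'$ is a prefix of $G^*$ with probability exactly $w(G')$.

Expand $(1+\rho)^{f(G)} = \sum_U \rho^{|U|}$, where $U$ ranges over the sets of nodes counted by $f$, and group the terms by the smallest prefix containing $U$. Whether a node is counted by $f$ can be read from any prefix containing it. Hence
$$
(1+\rho)^{f(G)} = \sum_{\text{$G'$ a prefix of $G$}} c(G'),
$$
where $c(G') \geq 0$ depends only on $G'$. By Lemma~\ref{lem:prefix}, it suffices to prove (\ref{eq:mgf}) with $G^*$ in place of $\hat G$.

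A WD with a source labeled $B$ splits into two parts. The descendants of that source form a WD $\sigma$ whose only source is labeled $B$. The other nodes form a prefix with labels in $\cB \setminus N(B)$. Every such pair of WDs arises exactly once. For admissible $q$, the WDs with a source labeled $B$ have total weight $q(B)/Q(\cB,q)$. So for $0 \leq t \leq \delta$,
$$
\sum_\sigma w_{q_t}(\sigma) = q_t(B) R(t), \qquad \text{where } R(t) = \frac{Q(\cB \setminus N(B), q_t)}{Q(\cB, q_t)}.
$$
The same splitting gives
$$
\bE\bigl[ (1+\rho)^{f(G^*)} \bigr] \leq 1 + \frac{Q(\cB,P)}{Q(\cB \setminus N(B), P)} \sum_\sigma w_{q_\rho}(\sigma) = 1 + q_\rho(B) \frac{R(\rho)}{R(0)}.
$$

As $q_\rho(B) < 1$, it remains to show that $R(\rho) \leq 2^d R(0)$. Removing the members of $N(B)$ one at a time writes $R(t)$ as a product of at most $d$ factors of the form
$$
\frac{Q(S-A, q_t)}{Q(S,q_t)} = \frac{1}{1 - g(t)}, \qquad \text{where } g(t) = q_t(A) \frac{Q(S \setminus N(A), q_t)}{Q(S-A,q_t)}.
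$$
By the splitting once more, $g(t)$ is the total $q_t$-weight of the WDs on $S$ in which the label $A$ occurs once, at the only source. So $g$ is a power series in $t$ with nonnegative coefficients, and is convex on $[0,\delta]$. Proposition~\ref{prop:slack} gives $g(\delta) < 1$, and hence $1 - g(\delta/2) \geq (1-g(0))/2$. Each factor therefore at most doubles between $t=0$ and $t = \rho$.
\end{proof}

The quantity $R(0)$ may be exponentially large. The comparison with $G^*$ is what allows it to cancel.

We now fix $L = \lceil c (d + \log n)/p^2 \rceil$, where the constant $c$ is large enough that the bound of Proposition~\ref{prop:desc} is at most $1/(nm(L+1))$. We call an execution \emph{good} if no node of $\hat G$ has more than $L$ exposed descendants.

\section{The structure of rigid components}
\label{sec:structure}

A \emph{rigid component} is a connected component of the graph that $\sim$ induces on the rigid events. Distinct rigid components involve disjoint sets of variables. A \emph{long hole} is an induced cycle with more than $2k$ vertices.

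\subsection{Components with a long hole}

Induced cycles are known to separate the variable setting from the abstract one \cite{KS,HLLWX}. Among rigid events, a long induced cycle yields an explicit solution. The construction extends the usual way of finding a sink-free orientation, which directs a cycle and then points everything else toward it.

\begin{lemma}
\label{lem:hole}
Suppose that a rigid component $\cK$ contains a long hole. Then there is an assignment to the variables of $\cK$ which falsifies every event of $\cB$ involving any of them, regardless of the other variables.
\end{lemma}
\begin{proof}
Let $C_1, \dots, C_\ell$ be the hole, with indices modulo $\ell$. A variable $i$ of the hole lies in one of these events or in two consecutive ones. So there is a unique $j$ with $i \in S_{C_j} \setminus S_{C_{j+1}}$, and we set $X_i = C_j(i)$. List the other events of $\cK$ by nonincreasing distance from the hole within $\cK$. For each remaining variable $i$ of $\cK$, set $X_i = B(i)$, where $B$ is the last listed event involving $i$.

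Let $A \in \cB$ involve a variable of $\cK$. First suppose that $J = \{ j : A \sim C_j \}$ is nonempty. Since $|J| \leq 2k < \ell$, there is $j \in J$ with $j+1 \notin J$. Then $A \neq C_j$, so $A$ clashes with the rigid event $C_j$ at some variable $i$. As $i \notin S_{C_{j+1}}$, we have $X_i = C_j(i) \neq A(i)$.

Now suppose that $J$ is empty, and let $B$ be the last listed event with $B \sim A$. If $A \in \cK$, then $A$ has a neighbor closer to the hole. That neighbor is not on the hole, so it is listed after $A$. Thus $B \neq A$ in any case, and the two clash at some variable $i$. This variable lies in no event of the hole and in no event listed after $B$. So $X_i = B(i) \neq A(i)$.
\end{proof}

\begin{proposition}
\label{prop:findhole}
The rigid components with a long hole, and their assignments from Lemma~\ref{lem:hole}, can be found in $\poly(d, \log n)$ parallel time with $n^{O(1)} d^{O(k)}$ total work.
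\end{proposition}
\begin{proof}
Enumerate the at most $m d^{2k}$ induced paths $B_1, \dots, B_{2k}$ of rigid events. For each, look for a shortest path of rigid events from $B_1$ to $B_{2k}$ whose interior avoids $N(B_2) \cup \dots \cup N(B_{2k-1})$. Such a path closes a long hole. Conversely, such a path exists for any $2k$ consecutive vertices of a long hole. The rest is a computation of distances.
\end{proof}

We set these assignments aside and delete every event that involves one of their variables. Let $\cR$ and $\cL$ be the sets of rigid and loose events that remain, where both terms still refer to the original instance. Then $\cR$ has no long hole. It now suffices to avoid $\cR \cup \cL$, since we can insert the saved assignments at the end.

\subsection{Components without a long hole}

We use the following result of Kosowski, Li, Nisse \& Suchan, with $\ell = 2k$.

\begin{theorem}[\cite{KLNS}]
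\label{thm:klns}
Let $\ell \geq 3$. Given a connected graph with no induced cycle longer than $\ell$, one can compute in polynomial time a tree decomposition in which each bag contains a path, on at most $\ell - 1$ vertices, that dominates the bag.
\end{theorem}

\begin{proposition}
\label{prop:forest}
There is a rooted forest on $\cR$ with at most $h = O(kd \log (2m))$ levels such that, of any two distinct events related by $\sim$, one is an ancestor of the other. It can be found within the bounds of Proposition~\ref{prop:findhole}.
\end{proposition}
\begin{proof}
Let $\cK \subseteq \cR$ be connected. In any tree decomposition of $\cK$, deleting a suitable bag leaves components of size at most $|\cK|/2$. So by Theorem~\ref{thm:klns}, some path on fewer than $2k$ vertices has a neighborhood in $\cK$ with the same property. We find such a path by trying all of them. Arrange the at most $2kd$ events of its neighborhood in a chain, recurse on the remaining components in parallel, and hang the resulting trees below the chain.
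\end{proof}

We write $\cT_B$ for the subtree rooted at $B$. Different children of $B$ have subtrees that involve disjoint sets of variables.

\begin{definition}
For $\cC \subseteq \cR$ and a partial assignment $y$, let $Z(\cC,y)$ be the probability that all events of $\cC$ are false, given that $X$ extends $y$. If this is positive, let $\Omega(\cC,y)$ be the law of $X$ given both that it extends $y$ and that all events of $\cC$ are false. For a set $S$ of variables, $y \setminus S$ denotes $y$ with the variables of $S$ unassigned.
\end{definition}

\begin{proposition}
\label{prop:Z}
One can compute $Z(\cC,y)$ and sample from $\Omega(\cC,y)$ in sequential time $n^{O(1)} d^{O(k^2)}$. One can also do so in parallel time $\poly(d,\log n)$ with $n^{\poly(d)}$ processors.
\end{proposition}
\begin{proof}
Distinct rigid events either are disjoint or share no variable. So inclusion-exclusion gives
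$$
Z(\cC,y) = \sum_{\substack{I \subseteq \cC \\ \text{$I$ independent}}} (-1)^{|I|} \prod_{B \in I} P(B \mid y).
$$
For each bag of Theorem~\ref{thm:klns} there is a set of at most $2k^2$ variables meeting every event in the bag. An independent set has at most one event on each variable, so a bag has $d^{O(k^2)}$ independent subsets. The standard dynamic program over the tree decomposition then evaluates the sum. To sample, assign the variables one at a time; their conditional probabilities are given by ratios of values of $Z$.

For the parallel bound we use the forest. Given $B$ and a set $J$ of proper ancestors of $B$, let $z(B,J)$ be the sum above restricted to the sets $I \subseteq \cC \cap \cT_B$ with no neighbor in $J$. With $A$ ranging over the children of $B$,
$$
z(B,J) = \prod_A z(A,J) - P(B \mid y) \prod_A z(A, J+B),
$$
where the second term is omitted if $B \notin \cC$ or $N(B) \cap J \neq \emptyset$. These at most $m 2^h$ values are computed in $h$ rounds. To sample, move down the forest. After the variables of $B$ and its ancestors have been assigned, the subtrees below $B$ are conditionally independent and can be treated in parallel.
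\end{proof}

\section{A resampling schedule with few rounds}
\label{sec:schedule}

Color $\cL$ with $d$ colors so that distinct events of the same color share no variable. This can be done in parallel with $d$ maximal independent set computations \cite{luby}. Let $Y$ be the set of variables involved in $\cL$. Every event involving a variable of $Y$ is exposed.

Algorithm~\ref{alg:ideal} keeps a set $D \subseteq \cR$ of \emph{pending} events. Whenever any event $B$ is resampled, the events of $\cR \cap N(B)$ are added to $D$. Thus the events of $\cR \setminus D$ are always false. To \emph{test} a pending event means to remove it from $D$ if it is false, and to resample it if it is true.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Sample $X$ from $\Omega$ and set $D = \cR$.
\For{$t = 1, \dots, L+1$}
\State \emph{Cleaning phase:} while $D \neq \emptyset$, test a pending event.
\State \emph{Sweep:} for each color in turn, resample the true events of $\cL$ with that color.
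\EndFor
\end{algorithmic}
\caption{The schedule to be simulated}
\label{alg:ideal}
\end{algorithm}

The order of tests in a cleaning phase will depend only on the initial set $D$ and the outcomes of the earlier tests. Algorithm~\ref{alg:ideal} is an execution in the sense of Section~\ref{sec:slack}. We never run it, because a cleaning phase may take exponential time. Our algorithms sample from the law of its output.

\begin{proposition}
\label{prop:rounds}
If the execution of Algorithm~\ref{alg:ideal} is good, then its final assignment avoids $\cR \cup \cL$.
\end{proposition}
\begin{proof}
A false event can become true only when an event clashing with it is resampled. Let $t \geq 2$. A loose event resampled in sweep $t$ was either resampled or false at its turn in sweep $t-1$. A rigid event resampled in cleaning phase $t$ was false when sweep $t-1$ began. In both cases the corresponding node of $\hat G$ has an in-neighbor from sweep $t-1$ or later. Following in-neighbors, we see that every node from sweep $t$ descends from a node from sweep $t-1$.

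A resampling in sweep $L+1$ would thus give a node with $L+1$ exposed descendants. So the last sweep changes nothing and finds every event of $\cL$ false. The events of $\cR$ are false after the last cleaning phase.
\end{proof}

Guo, Jerrum \& Liu \cite{GJL} observed that resampling in an extremal instance preserves the natural conditional distributions. We need the following version of this fact.

\begin{lemma}
\label{lem:step}
Let $X$ have law $\Omega(\cC,y)$, and let $B \in (\cR \cup \cL) \setminus \cC$.
\begin{enumerate}
\item[(a)] If $B \in \cR$, then $B$ is false with probability $Z(\cC+B,y)/Z(\cC,y)$. Given that it is false, $X$ has law $\Omega(\cC+B,y)$.
\item[(b)] Given that $B$ is true, the result of resampling $B$ has law $\Omega(\cC \setminus N(B),\, y \setminus S_B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from the definitions. For (b), the events of $\cC \cap N(B)$ clash with $B$, so they are automatically false when $B$ is true. The other events of $\cC$ do not involve $S_B$. Hence the variables outside $S_B$ are conditioned only on extending $y \setminus S_B$ and on falsifying $\cC \setminus N(B)$. The variables of $S_B$ are then drawn afresh.
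\end{proof}

Suppose that $X$ has law $\Omega(\cC,y)$, and that we then observe only the outcomes of tests. By Lemma~\ref{lem:step}, the conditional law of $X$ always has the form $\Omega(\cC',y')$. We call $(\cC',y')$ the \emph{state}. Here $\cC'$ consists of the events known to be false, and $y'$ is the part of $y$ that has not been resampled. The probabilities of the outcomes of a test depend only on the state and the tested event.

\begin{proposition}
\label{prop:invariant}
Consider a cleaning phase of Algorithm~\ref{alg:ideal}. Let $D$ be the pending set at its start, let $y$ be the values on $Y$ at that time, and let $T$ be the set of variables of $Y$ resampled during the phase.
\begin{enumerate}
\item[(a)] Given $(D,y)$, the assignment at the start of the phase has law $\Omega(\cR \setminus D, y)$.
\item[(b)] Given $(D,y,T)$, the assignment at the end of the phase has law $\Omega(\cR, y \setminus T)$.
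\end{enumerate}
\end{proposition}
\begin{proof}
Statement (a) holds for the first phase, where $D = \cR$. For any phase, (a) implies (b) by Lemma~\ref{lem:step}. After the phase, reveal the new values on $Y$. These determine which loose events are true. Whenever one is resampled, apply Lemma~\ref{lem:step}(b) and reveal the new values of its variables. This gives (a) for the next phase.
\end{proof}

So a cleaning phase can be replaced by two steps: sample $T$ from its conditional law given $(D,y)$, and then sample a new assignment from $\Omega(\cR, y \setminus T)$ by Proposition~\ref{prop:Z}. By induction, this replacement leaves the law of $(X,D)$ after every phase and sweep unchanged. The remaining task is to sample $T$.

\section{A parallel algorithm without slack}
\label{sec:par}

Order $\cR$ by a post-order traversal of the forest of Proposition~\ref{prop:forest}, and always test the first pending event. Each subtree $\cT_B$ is an interval of this order ending at $B$. The events before that interval share no variable with $\cT_B$.

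Fix a cleaning phase, and let $x$ and $D$ be the assignment and the pending set at its start. The \emph{pass} of $B$ begins at the first time when no event before $\cT_B$ is pending. It ends at the first time when no event up to and including $B$ is pending. When the pass begins, nothing involving $\cT_B$ has yet changed, and during the pass only events of $\cT_B$ are tested.

The pass of $B$ consists of the passes of its children, followed by a \emph{final stretch}. At the start of the final stretch, no event of $\cT_B$ other than $B$ is pending.

\subsection{Counting the pending sets}

A final stretch can be exponentially long and can reach every event of $\cT_B$. Nevertheless, it has few possible pending sets.

\begin{proposition}
\label{prop:states}
At any time in the final stretch of $B$, let $A$ be the first pending event. Then every pending event of $\cT_B$ is a neighbor of $A$ or of an ancestor of $A$. Consequently, the set of pending events of $\cT_B$ always belongs to an explicit list of at most $1 + m 2^{dh}$ sets.
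\end{proposition}
\begin{proof}
Let $E \in \cT_B$ be pending. The claim is clear for $E = B$. Otherwise, some event $F \sim E$ was resampled during the final stretch, and $E$ has been pending ever since. Let $F^*$ be whichever of $E$ and $F$ is closer to the root. Then $E \in N(F^*)$, and both $E$ and $F$ lie in $\cT_{F^*}$.

When $F$ was tested, no event before $\cT_{F^*}$ was pending. A resampling inside $\cT_{F^*}$ cannot make such an event pending. So as long as $E$ is pending, the first pending event lies in $\cT_{F^*}$. Hence $F^*$ is $A$ or an ancestor of $A$.

For the count, choose $A$ and then a subset of at most $dh$ events.
\end{proof}

Let $V_B$ be the set of variables involved in $\cT_B$. Let $Y_B$ consist of the variables of $V_B$ that lie in $Y$ or are involved in a proper ancestor of $B$. The variables of $V_B \setminus Y_B$ appear in no event of $\cR \cup \cL$ outside $\cT_B$. So by Proposition~\ref{prop:invariant}(a), the following holds.
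\begin{equation}
\label{eq:local}
\text{Given $D$ and the restriction $y$ of $x$ to $Y_B$, the law of $x$ on $V_B$ is $\Omega(\cT_B \setminus D, y)$.}
\end{equation}

Follow the pass of $B$ from the state $(\cT_B \setminus D, y)$. The next test is determined by the state, so the states form a Markov chain by Lemma~\ref{lem:step}. A \emph{jump} is a run of this chain, within the final stretch, until either the partial assignment shrinks or the pass ends.

\begin{proposition}
\label{prop:jump}
The state at the end of a jump can be sampled in $\poly(d,\log n)$ time with $n^{\poly(d)}$ processors.
\end{proposition}
\begin{proof}
Until the jump ends, the partial assignment is fixed. By Proposition~\ref{prop:states} there are then at most $1 + m 2^{dh} = n^{\poly(d)}$ possible states, each with at most two successors. Compute all transition probabilities by Lemma~\ref{lem:step} and Proposition~\ref{prop:Z}, and keep the states reachable from the current one. By Corollary~\ref{cor:halt}, the jump ends with probability one. Its outcome therefore has the absorption law of a finite absorbing Markov chain. This law is obtained by inverting a rational matrix, which takes time polylogarithmic in the size of the matrix, with polynomially many processors \cite{csanky}.
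\end{proof}

\subsection{Simulating a cleaning phase}

Let $T_B$ be the set of variables of $Y_B$ that are resampled during the pass of $B$. Algorithm~\ref{alg:touch} samples this set, using the assignment $x$ and the pending set $D$ from the start of the phase.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State In parallel, call $\textsc{Touch}(A)$ for every child $A$ of $B$. Let $U$ be the union of the results.
\State Let $y$ be the restriction of $x$ to $Y_B$, and set $y' = y \setminus U$.
\If{$B \in D$ or $S_B \cap U \neq \emptyset$}
\State Starting from the state $(\cT_B - B, y')$, sample jumps until the pass ends.
\State Let $y'$ be the partial assignment in the last state.
\EndIf
\State Return the set of variables of $Y_B$ that $y'$ leaves unassigned.
\end{algorithmic}
\caption{$\textsc{Touch}(B)$}
\label{alg:touch}
\end{algorithm}

\begin{proposition}
\label{prop:touch}
Fix $D$ and an assignment $y$ to $Y_B$, and let $x$ have law $\Omega(\cT_B \setminus D, y)$ on $V_B$. Then the output of $\textsc{Touch}(B)$ has the same law as $T_B$. Moreover, the number of jumps sampled in line 4 has the same law as the number of jumps in the final stretch of $B$.
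\end{proposition}
\begin{proof}
We induct up the forest. Condition further on the values of $x$ on $S_B$. For a child $A$ we have $Y_A = V_A \cap (Y_B \cup S_B)$, and the sets $V_A$ of different children are disjoint. So the restrictions of $x$ to the sets $V_A$ are now independent, and each has the law required by the induction hypothesis. The passes of the children act on disjoint variables with independent randomness, and so do the recursive calls. Hence $U$ has the same law as $\bigcup_A T_A$. This remains true when we drop the conditioning on $S_B$.

Now consider the Markov chain of states for the pass of $B$, which starts at $(\cT_B \setminus D, y)$. Its state at the start of the final stretch is a function of $U' = \bigcup_A T_A$. Namely, the partial assignment is $y \setminus U'$, the events below $B$ are known to be false, and $B$ is pending exactly when $B \in D$ or $S_B \cap U' \neq \emptyset$. So lines 1--3 sample this state correctly. The start of the final stretch is a stopping time of the chain, and line 4 continues the chain from there. The last state is $(\cT_B, y \setminus T_B)$.
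\end{proof}

The proof reveals the variables of $B$ in order to separate the children, and then forgets them. This keeps the number of jumps small: in the final stretch, the only values being tracked are those in $Y$ and those of the ancestors of $B$.

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Remove the rigid components with long holes, build the forest and color $\cL$. Then follow Algorithm~\ref{alg:ideal}, replacing each cleaning phase as described after Proposition~\ref{prop:invariant}. To sample $T$, call $\textsc{Touch}$ on all roots in parallel and take the union of the results. For a root $B$ we have $Y_B = V_B \cap Y$, and different trees are independent given $D$ and the values on $Y$. So $T$ has the correct law by (\ref{eq:local}) and Proposition~\ref{prop:touch}.

The final assignment therefore has the same law as that of Algorithm~\ref{alg:ideal}. By Proposition~\ref{prop:rounds} and the choice of $L$, it avoids $\cR \cup \cL$ whp. Inserting the assignments of Lemma~\ref{lem:hole} gives an assignment avoiding $\cB$.

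It remains to bound the number of jumps. Consider a final stretch of $B$ in Algorithm~\ref{alg:ideal}. After its first test, each tested event was made pending by an earlier resampling in the same stretch. Dependent rigid events are related by $\bowtie$, so all resamplings in the stretch descend from the first one. If the execution is good, at most $L$ of them are exposed, and hence at most $kL$ variables of $Y$ are resampled. Also $|Y_B \setminus Y| \leq kh$. Every jump but the last unassigns a variable of $Y_B$, so there are at most $1 + k(L+h)$ jumps.

By Proposition~\ref{prop:touch}, each call to $\textsc{Touch}$ exceeds this bound with probability at most $1/(nm(L+1))$. There are at most $m(L+1)$ calls, so whp none does; we abort otherwise. The algorithm has $L+1$ rounds. Each round has $h$ levels of at most $1+k(L+h)$ jumps, one application of Proposition~\ref{prop:Z}, and $d$ colors. Since $k$, $h$ and $L$ are all $\poly(d,\log n)$, Proposition~\ref{prop:jump} gives the stated bounds.
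\end{proof}

\section{A sequential algorithm for large domains}
\label{sec:seq}

The list in Proposition~\ref{prop:states} is too long when $1/p$ is polynomial in $n$. For Theorem~\ref{thm:seq} we instead order the tests by a recursive procedure, in the style of Moser \cite{moser}, for which the probabilities we need have a closed form.

Fix an order on $\cR$. The procedure $\textsc{Fix}(B,\cC)$ is called when $B \in \cR \setminus \cC$ and the events of $\cC \subseteq \cR$ are known to be false. When it returns, the events of $\cC + B$ are known to be false.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\State Let $A_1, \dots, A_r$ be the events of $\cC \cap N(B)$ in order, and let $\cC_j = \cC \setminus \{A_j, \dots, A_r\}$.
\While{$B$ is true}
\State Resample $B$.
\State Call $\textsc{Fix}(A_j, \cC_j)$ for $j = 1, \dots, r$.
\EndWhile
\end{algorithmic}
\caption{$\textsc{Fix}(B,\cC)$}
\end{algorithm}

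A cleaning phase starts with $\cC = \cR \setminus D$ and adds the events of $D$ one at a time by calling $\textsc{Fix}$. A call made in state $(\cC,y)$ is \emph{silent} if it resamples no variable assigned by $y$. A silent call ends in state $(\cC+B,y)$. Write $\cC^\circ$ for the set of events of $\cC$ that involve no variable assigned by $y$.

\begin{proposition}
\label{prop:silent}
A call $\textsc{Fix}(B,\cC)$ made in state $(\cC,y)$ is silent with probability
$$
s(B,\cC,y) = \frac{Z(\cC+B,y)}{Z(\cC,y)} \cdot \frac{Z(\cC^\circ, \emptyset)}{Z((\cC+B)^\circ, \emptyset)}.
$$
\end{proposition}
\begin{proof}
If $B$ involves a variable of $y$, then the call is silent exactly when its first test finds $B$ false. The second factor equals $1$, so the formula is Lemma~\ref{lem:step}(a).

Suppose that $B$ involves no variable of $y$. In a state $(\cC',y)$, a test finds $A$ false with probability $Z(\cC'+A,y)/Z(\cC',y)$. If $A$ involves no variable of $y$, it finds $A$ true with probability $P(A)\, Z(\cC' \setminus N(A),y)/Z(\cC',y)$, because $A$ clashes with its neighbors. In both cases the value of $Z$ in the numerator belongs to the next state. So the product telescopes, and a complete silent sequence $\lambda$ of test outcomes has probability
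$$
w(\lambda)\, \frac{Z(\cC+B,y)}{Z(\cC,y)},
$$
where $w(\lambda)$ is the product of the probabilities of the resampled events.

In $\lambda$, every test of an event involving a variable of $y$ finds it false. Erasing these tests is a weight-preserving bijection onto the complete sequences of outcomes of $\textsc{Fix}(B,\cC^\circ)$. If that call is made in state $(\cC^\circ, \emptyset)$, the same computation gives its sequences the probabilities $w(\lambda) Z(\cC^\circ + B, \emptyset)/Z(\cC^\circ,\emptyset)$. These sum to one by Corollary~\ref{cor:halt}. Hence $\sum_\lambda w(\lambda)$ is the second factor in the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
We sample the evolution of the state during a cleaning phase, starting with $y$ equal to the values on $Y$. There are two mutually recursive procedures, which both update $y$. The procedure $\textsc{Sim}(B,\cC)$ simulates a call to $\textsc{Fix}(B,\cC)$. The procedure $\textsc{Force}(B,\cC)$ simulates such a call conditioned on not being silent.

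$\textsc{Sim}(B,\cC)$ returns at once with probability $s(B,\cC,y)$, and otherwise calls $\textsc{Force}(B,\cC)$.

For $\textsc{Force}(B,\cC)$, note that an iteration of the while loop which leaves $y$ intact brings us back to the state $(\cC,y)$. So we may skip to the first iteration in which $y$ shrinks. It has the law of a single iteration conditioned on shrinking $y$, and we sample it as follows.
\begin{enumerate}
\item If $B$ involves a variable of $y$, replace $y$ by $y \setminus S_B$ and call $\textsc{Sim}(A_j,\cC_j)$ for $j = 1, \dots, r$.
\item Otherwise put $s_j = s(A_j,\cC_j,y)$. Choose the index $j$ of the first non-silent subcall with probability proportional to $s_1 \cdots s_{j-1} (1-s_j)$. Call $\textsc{Force}(A_j,\cC_j)$, and then $\textsc{Sim}(A_i,\cC_i)$ for $i = j+1, \dots, r$.
\end{enumerate}
In either case, finish by calling $\textsc{Sim}(B,\cC)$ for the remaining iterations. By Lemma~\ref{lem:step} and Proposition~\ref{prop:silent}, the last state has the correct law. The variables of $Y$ that it leaves unassigned form the set $T$.

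When $\textsc{Force}$ calls itself directly, the set $\cC$ gets smaller. So every chain of such calls has length at most $m$, and it ends by unassigning a variable. A phase therefore makes at most $nm$ calls to $\textsc{Force}$, each of which makes at most $d+1$ direct calls to $\textsc{Sim}$. There are at most $m$ further calls to $\textsc{Sim}$ at the top level. Thus a phase needs $\poly(n,d)$ evaluations of $Z$, each costing $n^{O(1)} d^{O(k^2)}$ by Proposition~\ref{prop:Z}.

There are $L+1 = \poly(d,\log n)$ phases, and the preprocessing of Proposition~\ref{prop:findhole} fits within the same time bound. As in Section~\ref{sec:par}, Proposition~\ref{prop:rounds} and Lemma~\ref{lem:hole} show that the output avoids $\cB$ whp.
\end{proof}

\section{Limitations and open problems}

Our theorems do not remove the slack for arbitrary bad events. The bound on $k$ is used to find small separators among the rigid events. The lower bound $p$ is used to bound the degree and to make the hidden slack large. In particular, the example behind the heuristic lower bound of \cite{HH} has events on $\sqrt n$ variables and is not covered.

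We do not know whether every CNF formula satisfying the Shearer criterion can be solved in polynomial time when clause lengths are unrestricted. Nor do we know whether general instances with $\epsilon$-slack can be solved in parallel time $\poly(\log(n/\epsilon))$ with $\poly(n/\epsilon)$ processors. Finally, our slack comes from the gap between $\sim$ and $\bowtie$, so the method does not apply when the criterion is assumed only for the lopsidependency graph.

\end{document}
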